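# Decentralized Tracking of Streaming Convex Objectives Without Smoothness or Strong Convexity: Minimax Laws for Log-Concave Temporal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that learns from streaming data must follow the minimizer of a temporally weighted sum of past losses. Existing guarantees bound the drift of this minimizer, so they need smoothness and strong convexity and degrade with the condition number. We show that the structure of the weights can replace these conditions. We allow arbitrary nonnegative convex losses whose network average lies between one and an unknown constant on a convex body in $\mathbb R^d$. Performance is measured by the *relative gap*, the logarithm of the ratio of the attained objective to the optimal one.

Let information take $\delta\ge1$ time steps to cross the network, and let the weights come from a nonincreasing log-concave kernel with limiting decay rate $\lambda>0$. On a cube of dimension $d\ge2$, the minimax fraction of time in which the gap exceeds $\epsilon\le1/40$ is $\Theta(\min\{1,d\delta\lambda/\epsilon\})$. The minimax time average of the gap, truncated at one, is $\Theta(\min\{1,\sqrt{d\delta\lambda}\})$. The upper bounds use $\mathcal O(d\ln(Nd/\epsilon))$ bits per link and time step among $N$ agents, with unrestricted local computation and storage. The lower bounds allow unlimited messages. For regularized least squares and finite $\lambda$, the minimax average gap is exactly $d\delta\lambda$. Discounting by $\gamma$ has $\lambda=\ln(1/\gamma)$, whereas every finite window has $\lambda=\infty$ and a constant minimax gap.

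## I. Introduction

Sensor networks and other multi-agent learning systems receive data continuously and must keep a usable model at all times. Only a few communication rounds fit between two arrivals, so each agent chooses its model before it has heard about the latest samples held elsewhere.

Ul Abrar, Michelusi and Larsson [1], [2] formulate this task as tracking the minimizer of a temporally weighted average of past losses. They ask what this structure offers beyond generic time-varying optimization. For smooth, strongly convex losses with bounded minimizers, they use the weights to bound the drift of a fixed point and then apply a contraction argument. The resulting bounds grow polynomially with the condition number. They also suggest that discounting and windowing behave alike when their effective memories agree.

Hinge, absolute-deviation and unregularized logistic losses lie outside this theory, and for least squares with a tiny ridge its bounds are uninformative. In such problems one sample can move the minimizer across the whole domain. This leads to our question: *how well can a network track when the temporal weights are the only source of regularity?*

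We determine the minimax answer for log-concave kernels, a class that contains all four canonical rules of [1]. The useful property of the weights is one-sided. Since losses are nonnegative, a lower bound on a past objective remains a lower bound on the present one after rescaling. The agents can therefore accumulate a common lower model. Each poor decision improves this model by a definite amount, and forgetting degrades it at a rate fixed by the kernel.

### A. Related Work

Time-varying optimization under drift assumptions is surveyed in [3], and lower bounds for first-order tracking appear in [4]. Continual finite-sum minimization [5] counts sample gradients for smooth, strongly convex prefix sums. The recent work [6] balances data retention and computation in drifting regression. These guarantees depend on curvature or drift constants.

Relative-error guarantees are known for centralized least squares under row insertions, with logarithmic dependence on conditioning [7], [8]. The latter work also gives a conditional separation in running time between insertions and deletions. Our separation between discounts and windows concerns information and is unconditional. Distributed recursive least squares has been analyzed under statistical models, with vector messages [9] and with matrix messages [10]. We are not aware of an earlier minimax characterization of delayed tracking for general convex losses.

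Several of our tools are borrowed. Rescaling old cuts so that they remain valid for a growing sample average is the idea behind stochastic decomposition, due to Higle and Sen [11]. Querying a barycenter goes back to Levin and Newman [12]. Evolving log-concave densities are used in [13], [14], and rounding cuts in an adapted norm is used in [15]. Our least-squares method combines the order-preserving symmetric rank-one update [16] with a log-determinant potential, as in [17]. Lemma 1(ii) adapts an argument of Kaluza [18].

### B. Contributions and Organization

- We give a finite-rate protocol for bounded convex losses. Its message length and long-run guarantee involve no curvature, Lipschitz or range constant (Theorem 1).
- We prove matching lower bounds against all algorithms, for log-concave kernels on a cube with $d\ge2$ and $\delta\ge1$ (Theorem 2).
- We find the exact minimax value for regularized least squares under log-concave kernels with $0<\lambda<\infty$ and $\delta\ge1$. Vector messages attain it within a factor of four (Theorem 3).
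- We show that, when $\delta\ge1$, no finite window can be tracked uniformly over the conditioning. For a uniform window, a condition number polynomial in its length and in $N$ already causes failure (Theorem 4).

Section II gives the model, and Section III isolates the property of the weights that we use. Section IV defines the algorithms and metrics. Section V states the results, and Section VI concludes. The main proofs are in the Appendix.

### C. Notation

Vectors and matrices are bold, $x_+=\max\{x,0\}$, and $\preceq$ is the semidefinite order. Inequalities between functions hold pointwise on the feasible set, and $f^*$ is the minimum of $f$ on that set. The constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. System Model and Problem Formulation

There are $N\ge2$ agents on a known, connected, undirected graph of diameter $D$. At time $t\ge1$, agent $n$ receives a convex loss $\ell_{n,t}:\mathbb R^d\to[0,\infty)$. The agents then perform $E$ synchronous rounds of communication with their neighbors, after which agent $n$ outputs $\mathbf w_{n,t}\in\mathcal W$. Local computation and storage are unrestricted.

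Fix a kernel $1=g_0\ge g_1\ge\cdots\ge0$, and put $S_t=\sum_{k<t}g_k$ and $G_k=\sum_{j\ge k}g_j$. Define
$$F_t=\frac1N\sum_{n=1}^N\ell_{n,t},\qquad H_t=\sum_{i=1}^tg_{t-i}F_i .$$
The objective of [1] is $\overline F_t=H_t/S_t$. Except in the least-squares results, we use the following assumption.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex with nonempty interior. There is a finite $\Lambda$ such that $1\le F_t\le\Lambda$ on $\mathcal W$ for all $t$.

The agents need not know $\Lambda$. The lower bound is a normalization. Given bounded nonnegative losses, one may add any tolerance $\nu>0$ and divide by $\nu$. The results then concern the ratio $(\overline F_t(\mathbf w)+\nu)/(\overline F_t^*+\nu)$, and $\nu$ enters the bounds only through a logarithmic transient.

The network enters through two delays:
$$\delta=\lceil D/E\rceil-1,\qquad \tau=\lceil 2D/E\rceil .$$
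With unlimited messages, every agent can know $F_1,\dots,F_{t-\delta}$ when it produces its time-$t$ output. Later losses held at distance $D$ cannot affect that output. A round trip over a spanning tree takes at most $\tau$ time steps. If $\delta\ge1$, equivalently $D>E$, then $\tau\le4\delta$.

## III. Temporal Weights and Carry-Over Rules

A *carry-over rule* with lag $\tau$ is a nonnegative sequence $\{c_k\}_{k\ge\tau}$ with total mass $\sigma\in(0,1]$ such that
$$\sum_{j=\tau}^kc_jg_{k-j}\le g_k\qquad\text{for all }k\ge\tau. \tag{1}$$
Its *cost* is $\Gamma=\ln(1/\sigma)$. Comparing the coefficients of each $F_i$ gives
$$H_t\ \ge\ F_t+\sum_{k=\tau}^{t-1}c_kH_{t-k}. \tag{2}$$
Thus a carry-over rule turns old lower bounds into a current one.

Define the *decay rate*
$$\lambda=\sup_{k\ge0}\ln(g_k/g_{k+1}),$$
with $\lambda=\infty$ if some $g_k$ vanishes. Uniform weights have $\lambda=0$, and discounted weights $g_k=\gamma^k$ have $\lambda=\ln(1/\gamma)$. Both windowed rules have $\lambda=\infty$.

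All four kernels are *log-concave*, meaning that $g_k^2\ge g_{k-1}g_{k+1}$. For such kernels the ratios $g_{k+1}/g_k$ decrease to $e^{-\lambda}$. Hence, when $\lambda>0$,
$$G_0<\infty,\qquad -k^{-1}\ln G_k\to\lambda . \tag{3}$$

**Lemma 1.**

(i) If $\lambda<\infty$, the single coefficient $c_\tau=e^{-\tau\lambda}$ is a carry-over rule with cost $\Gamma=\tau\lambda$.

(ii) If the kernel is positive, summable and log-convex ($g_k^2\le g_{k-1}g_{k+1}$), there is a rule with cost $\Gamma=\ln(G_0/G_\tau)$.

Part (ii) covers summable power laws. When $\tau\ll G_0$, its cost is at most about $\tau/G_0$, which is $\tau$ times the limiting weight of the newest sample.

## IV. Algorithms and Performance Metrics

### A. General convex losses

Fix $\epsilon\in(0,1]$, a carry-over rule, and a rooted spanning tree of depth at most $D$. Set $p=16d/\epsilon$ and $\zeta=\epsilon/10$. For a positive continuous function $h$ on $\mathcal W$, define a norm on affine functions by
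$$\|\varphi\|_h=\max_{\mathbf w\in\mathcal W}|\varphi(\mathbf w)|/h(\mathbf w).$$

**Algorithm 1.** The following steps start at each time $t$.

1. *Model and output.* Every agent forms $h_t$ and outputs $\mathbf x_t$, where
$$h_t=1+\sum_{k=\tau}^{t-1}c_kh^+_{t-k},\qquad \mathbf x_t=\frac{\int_{\mathcal W}\mathbf w\,h_t(\mathbf w)^{-p-1}d\mathbf w}{\int_{\mathcal W}h_t(\mathbf w)^{-p-1}d\mathbf w}. \tag{4}$$
2. *Local cut.* Agent $n$ evaluates $\frac1N\sum_{i\le t}g_{t-i}\ell_{n,i}$ and one subgradient at $\mathbf x_t$. Let $\varphi_{n,t}$ be the resulting tangent affine function.
3. *Codebook.* By a common rule, the agents choose a $(\zeta/N)$-net of the ball of radius $400pN+\zeta$ in the norm $\|\cdot\|_{h_t}$. Rounding means taking a nearest point of this net.
4. *Aggregation.* From the leaves upward, agent $n$ forms one message:
   - If a child sent a flagged message, it forwards one such message unchanged.
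   - Otherwise, if $\|\varphi_{n,t}\|_{h_t}>400p$, it scales $\varphi_{n,t}$ down to norm $400p$, rounds it and flags it.
   - Otherwise, it rounds the sum of $\varphi_{n,t}$ and its children's messages.
5. *Update.* The root broadcasts its message $\widehat\varphi_t$, and every agent sets
$$h_t^+=\max\{h_t,\ \widehat\varphi_t/(1+\zeta)\}.$$

Steps 4 and 5 follow a fixed schedule of $2D$ rounds, so $h_t^+$ is known everywhere before time $t+\tau$. The schedules for successive times run concurrently. Each tree edge carries at most one message per direction and time step.

The usual volume bound gives a net of at most $(1+2N(400pN+\zeta)/\zeta)^{d+1}$ points. Each message therefore has $\mathcal O(d\ln(Nd/\epsilon))$ bits.

### B. Least-squares losses

We identify the quadratic $\mathbf w\mapsto\mathbf z^\top\mathbf B\mathbf z$, where $\mathbf z=(\mathbf w,1)$, with its symmetric matrix $\mathbf B$. Pointwise order on $\mathbb R^d$ is then the semidefinite order.

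**Assumption 2.** The set $\mathcal W$ is $\mathbb R^d$, the losses are nonnegative quadratics, and $\mathbf I\preceq\mathbf F_t\preceq\Lambda\mathbf I$ for some finite $\Lambda$ and all $t$.

After rescaling, this covers bounded regression data with any positive ridge term $\nu(1+\|\mathbf w\|^2)$. No excitation condition is imposed on the regressors.

**Algorithm 2.** Every agent outputs the minimizer $\mathbf x_t$ of
$$\mathbf B_t=\mathbf I+\sum_{k=\tau}^{t-1}c_k\mathbf B^+_{t-k}.$$
With $\mathbf z_t=(\mathbf x_t,1)$, the agents sum their contributions to the real vector $\mathbf H_t\mathbf z_t$ over the tree and broadcast the result. They then set
$$\mathbf r_t=(\mathbf H_t-\mathbf B_t)\mathbf z_t,\qquad \mathbf B_t^+=\mathbf B_t+\frac{\mathbf r_t\mathbf r_t^\top}{\mathbf z_t^\top\mathbf r_t},$$
with $\mathbf B_t^+=\mathbf B_t$ if the denominator is zero.

### C. Performance metrics

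Minimizers need not be unique, so we measure objective values. The *relative gap* is
$$\mathrm{RG}(t)=\max_n\ \ln\frac{H_t(\mathbf w_{n,t})}{H_t^*}.$$
It is unchanged if $H_t$ is replaced by $\overline F_t$. A time with $\mathrm{RG}(t)>\epsilon$ is an *outage*. The outage frequency and the mean gap are
$$\mathrm{OUT}_T(\epsilon)=\frac1T\sum_{t\le T}\mathbb P\{\mathrm{RG}(t)>\epsilon\},\qquad \mathrm{MG}_T=\frac1T\sum_{t\le T}\mathbb E\min\{1,\mathrm{RG}(t)\}.$$
Probabilities refer to the algorithm's own randomness. Dropping the subscript $T$ means taking $\limsup_{T\to\infty}$.

The superscript $\star$ denotes the minimax value: the infimum over algorithms of the supremum over streams satisfying Assumption 1. This infimum includes randomized algorithms with unlimited messages. Unless $\Lambda$ is specified, the supremum includes every finite $\Lambda$.

## V. Tracking Analysis

### A. The cost of forgetting

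We measure a lower model by a *potential* $\Psi$. This is a monotone, concave functional with $\Psi(ah)=\ln a+\Psi(h)$ for $a>0$. Put
$$\tau_T=\sum_{k\ge\tau}\frac{c_k}\sigma\min\{k,T\},\qquad \mathcal B_T=T\Gamma+\tau_T\ln(\Lambda S_T).$$
For the rule in Lemma 1(i), $\tau_T\le\tau$ and $S_T\le T$. For the rule in Lemma 1(ii), $S_T$ is bounded and $\tau_T=o(T)$ by dominated convergence. In both cases $\mathcal B_T/T\to\Gamma$.

**Lemma 2.** Let $h_0$ be a positive function with $\Psi(h_0)=0$. Suppose that, for all $t\ge1$,
$$h_t=h_0+\sum_{k=\tau}^{t-1}c_kh^+_{t-k},\qquad h_t\le h_t^+\le\Lambda S_th_0 .$$
Then $\sum_{t\le T}[\Psi(h_t^+)-\Psi(h_t)]\le\mathcal B_T$.

### B. The gain from an outage

The next lemma shows that the cut obtained at an outage exceeds the model on a set of constant probability. Case (b) handles flagged messages. It is the reason the message length does not depend on the conditioning.

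**Lemma 3.** Let $h\ge1$ be continuous and convex on $\mathcal W$. Let $\pi$ be the probability measure with density proportional to $h^{-p}$, and let $\mathbf x$ be the point that (4) associates with $h$. Suppose that an affine function $\varphi$ satisfies either

(a) $\varphi(\mathbf x)\ge e^\epsilon h^*$, or

(b) $\varphi(\mathbf x)\ge0$ and $\|\varphi\|_h\ge400p$.

Then $\pi\{\varphi\ge e^{\epsilon/2}h\}\ge0.207$.

### C. Guarantees for convex losses

Comparing the gain with the cost bounds the number of outages.

**Theorem 1.** Under Assumption 1, for any carry-over rule and any $\epsilon\in(0,1]$, Algorithm 1 has at most
$$\frac{80d}\epsilon\,\mathcal B_T$$
outages up to time $T$. For either rule of Lemma 1, it follows that $\mathrm{OUT}(\epsilon)\le80d\Gamma/\epsilon$. If also $\Gamma>0$, the choice $\epsilon=\min\{1,9\sqrt{d\Gamma}\}$ gives $\mathrm{MG}\le18\sqrt{d\Gamma}$.

The algorithm is deterministic, so the bound also holds for losses chosen in response to its outputs. For log-concave kernels, the dependence on dimension, delay, decay rate and accuracy is optimal.

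**Theorem 2.** Let $d\ge2$, $\delta\ge1$ and $\mathcal W=[-1,1]^d$.

(i) For every log-concave kernel with $0<\lambda\le\infty$ and every $0<\epsilon\le1/40$,
$$\frac1{484}\min\Big\{1,\frac{d\delta\lambda}\epsilon\Big\}\le\mathrm{OUT}^\star(\epsilon)\le\min\Big\{1,\frac{320\,d\delta\lambda}\epsilon\Big\},$$
$$\frac1{700}\min\{1,\sqrt{d\delta\lambda}\}\le\mathrm{MG}^\star\le\min\{1,36\sqrt{d\delta\lambda}\}.$$

(ii) For uniform weights, a known horizon $T\ge2$ and $\Lambda=240T^3$,
$$\mathrm{MG}_T^\star=\Theta\Big(\min\Big\{1,\sqrt{d\delta\ln T/T}\Big\}\Big).$$

The lower bounds hold on every graph with $D>E$. The factor $d$ appears even though agents may exchange entire loss functions. The square root comes from a choice faced by a distant agent. It can stay a margin $\epsilon$ away from the optimum and lose order $\epsilon$ at every step. Or it can move closer and risk a constant gap from a sample it has not yet seen.

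Theorem 1 also controls the Euclidean tracking error $\mathrm{TE}(t)=(\sum_n\|\mathbf w_{n,t}-\overline{\mathbf w}_t^*\|^2)^{1/2}$ of [1], where $\overline{\mathbf w}_t^*$ is the unconstrained minimizer of $\overline F_t$.

**Corollary 1.** Let every loss be $L$-smooth and $\mu$-strongly convex, with a minimizer of norm at most $C$. Assume these constants are known, and put $\kappa=L/\mu$. Under discounted weights, Algorithm 1 applied to suitably normalized losses achieves
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{TE}(t)^2\le72N\kappa C^2\sqrt{d\tau\ln(1/\gamma)} .$$

The root-mean-square bound grows as $\kappa^{1/2}$. At fixed $E$ and $\gamma$, the bound of [1, Theorem 2] grows at least as $\kappa^{5/2}$. That bound controls the limit superior rather than an average, and it can be smaller when $\kappa$ is moderate.

**Remark 1.** The uniform-shrinkage weights of [1], with $\overline F_t=(1-\beta_t)\overline F_{t-1}+\beta_tF_t$, are also covered. The functions $H_t=\overline F_t/\prod_{s=2}^t(1-\beta_s)$ are nondecreasing in $t$. Take cuts of these functions, and use $h_t=1$ for $t\le\tau$ and $h_t=h^+_{t-\tau}$ afterwards. The potential then telescopes directly. The proof of Theorem 1 gives at most
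$$\frac{80d\tau}\epsilon\Big(\ln\Lambda+\sum_{s=2}^T\ln\frac1{1-\beta_s}\Big)$$
outages up to time $T$.

### D. The exact value for least squares

For quadratics the square root disappears, and the gap need not be truncated.

**Theorem 3.** Under Assumption 2, Algorithm 2 satisfies $\sum_{t\le T}\mathrm{RG}(t)\le d\,\mathcal B_T$ for any carry-over rule. If $\delta\ge1$ and the kernel is log-concave with $0<\lambda<\infty$, then for every $d\ge1$,
$$\inf_{\text{algorithms}}\ \sup_{\text{streams}}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathrm{RG}(t)=d\delta\lambda ,$$
where the streams satisfy Assumption 2. In this case Algorithm 2, with the rule of Lemma 1(i), achieves at most $4d\delta\lambda$.

### E. Windowed temporal weights

Theorem 2 already gives a constant minimax gap for windows. The next result shows that this failure needs neither nonsmooth losses nor high dimension.

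**Theorem 4.** Let $\delta\ge1$, $d=1$, and $g_k=\gamma^k$ for $k<m$ with $g_k=0$ otherwise, where $m\ge1$ and $\gamma\in(0,1]$. For every algorithm there is a stream with
$$\mathrm{OUT}(1)\ge1/4 .$$
Its losses are smooth and strongly convex, with minimizers in $\mathcal W=[-1,1]$ and condition number $\mathcal O(Nm^3\gamma^{-m})$. It satisfies Assumption 1 with $\Lambda=\mathcal O(m^3\gamma^{-m})$.

Compare a uniform window of length $m$ with the discount $\gamma=1-1/m$. The asymptotic bounds of [1] are identical for these two rules. At fixed $d$ and $\delta\ge1$, their minimax mean gaps are $\Theta(1)$ and $\mathcal O(m^{-1/2})$, respectively.

**Remark 2.** For $\gamma<1$, truncating a discount is harmless once $\gamma^m\le\epsilon/(2\Lambda)$. Let $H_t'$ be the untruncated objective. Then
$$1\le H_t'/H_t\le1+\Lambda\gamma^m/(1-\gamma^m)\le e^\epsilon .$$
Run Algorithm 1 with $c_\tau=\gamma^\tau$ and cuts of the windowed objective $H_t$. The models stay below $H_t'$, and $\mathrm{RG}(t)>2\epsilon$ implies $H_t(\mathbf x_t)>e^\epsilon h_t^*$. The proof of Theorem 1 then gives $\mathrm{OUT}(2\epsilon)\le80d\tau\ln(1/\gamma)/\epsilon$. Together with Theorem 4, this places the required window length at $\ln\Lambda/\ln(1/\gamma)$ to leading order as $\Lambda\to\infty$, whenever the bound just given is below $1/4$ and $\epsilon\le1/2$.

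## VI. Conclusion

Temporal weights can make a stream of convex losses trackable with no bound on the drift of its minimizer. For log-concave kernels with $\lambda>0$, the minimax performance is governed by the product $d\delta\lambda$. The mean gap is of the order of its square root, capped at one, for convex losses in dimension $d\ge2$. For least squares with finite $\lambda$, the average gap equals the product. Finite windows admit no vanishing guarantee.

These are time-averaged, worst-case statements. Algorithm 1 uses exact barycenters and codebooks, and we make no claim about its running time. Sharp rates for power-law kernels and the smallest sufficient bit rate remain open.

## Appendix

We use three standard facts [19, Section 5]. A linear image of a log-concave random vector is log-concave. A real log-concave variable $Y$ satisfies $\mathbb P\{Y\ge\mathbb EY\}\ge1/e$. If its standard deviation $\mathrm{sd}(Y)$ is positive, its density is at most $1/\mathrm{sd}(Y)$.

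### Proof of Lemma 1

Part (i) follows from $g_k\ge e^{-\tau\lambda}g_{k-\tau}$.

For part (ii), define the $c_k$ recursively by equality in (1). Then $c_\tau=g_\tau>0$. Suppose $c_\tau,\dots,c_k\ge0$. The ratios $g_{i+1}/g_i$ are nondecreasing, so
$$c_{k+1}=g_{k+1}-\sum_{j=\tau}^kc_jg_{k+1-j}\ge g_{k+1}-\frac{g_{k+1}}{g_k}\sum_{j=\tau}^kc_jg_{k-j}=0 .$$
Summing the equalities over $k\ge\tau$ gives $\sigma G_0=G_\tau$. ∎

### Proof of Lemma 2

Put $h_s^+=h_0$ for $s\le0$, and let $\psi_s=\Psi(h_s^+)$. Since $\sigma\le1$, we have $h_t\ge\sum_{k\ge\tau}c_kh^+_{t-k}$. This sum involves finitely many distinct functions. The three properties of $\Psi$ give
$$\Psi(h_t)\ge-\Gamma+\sum_k\frac{c_k}\sigma\psi_{t-k}.$$
Also $\psi_s=0$ for $s\le0$, and $\psi_s\le\ln(\Lambda S_T)$ for $s\le T$. Telescoping yields
$$\sum_{t=1}^T(\psi_t-\psi_{t-k})\le\min\{k,T\}\ln(\Lambda S_T).$$
Averaging over $k$ with weights $c_k/\sigma$ proves the claim. ∎

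### Proof of Lemma 3

*Lifting.* On the convex cone $\mathcal K=\{(s\mathbf w,s):s>0,\ \mathbf w\in\mathcal W\}$, define $\tilde h(s\mathbf w,s)=sh(\mathbf w)$. This function is convex and positively homogeneous, hence subadditive. Since $p\ge d+1$, the density $\varrho\propto s^{p-d-1}e^{-\tilde h}$ on $\mathcal K$ is log-concave.

In the coordinates $(\mathbf w,s)$ the Jacobian is $s^d$, so the density is proportional to $s^{p-1}e^{-sh(\mathbf w)}$. Hence $\mathbf w\sim\pi$, and given $\mathbf w$, the variable $sh(\mathbf w)$ is gamma distributed with mean and variance $p$. In particular $\mathbb E[s\mid\mathbf w]=p/h(\mathbf w)$, which gives
$$\mathbb E[s\mathbf w]=\mathbb E[s]\,\mathbf x . \tag{5}$$

*Case (a).* The variable $s(\varphi(\mathbf w)-\varphi(\mathbf x))$ is linear in $(s\mathbf w,s)$ and has mean zero by (5). Therefore $\pi\{\varphi\ge\varphi(\mathbf x)\}\ge1/e$.

Next, shrink $\mathcal W$ by a factor $\theta\in(0,1]$ about a minimizer of $h$. Convexity gives
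$$\int_{\mathcal W}h^{-p}\ \ge\ \theta^d\int_{\mathcal W}\big(\theta h+(1-\theta)h^*\big)^{-p}.$$
Equality holds at $\theta=1$, so the derivative of the right side at $\theta=1$ is nonnegative. This says that $\mathbb E_\pi[1-h^*/h]\le d/p=\epsilon/16$. Since $1-e^{-\epsilon/2}\ge0.393\epsilon$ for $\epsilon\le1$, Markov's inequality gives $\pi\{h>e^{\epsilon/2}h^*\}\le0.16$. Thus $\varphi\ge e^\epsilon h^*\ge e^{\epsilon/2}h$ with probability at least $1/e-0.16>0.207$.

*Case (b).* Let $Y=s\varphi(\mathbf w)$. It is a linear function on $\mathcal K$, and $\mathbb EY\ge0$ by (5). Choose $\mathbf u\in\mathcal W$ attaining $\|\varphi\|_h$, and put $\mathbf v=(\mathbf u,1)/h(\mathbf u)$. Then $\tilde h(\mathbf v)=1$ and $|Y(\mathbf v)|=\|\varphi\|_h$.

Subadditivity of $\tilde h$ and monotonicity of $s^{p-d-1}$ give $\varrho(\mathbf z+\mathbf v)\ge\varrho(\mathbf z)/e$ on $\mathcal K$. Consequently,
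$$\mathbb E|Y|\ge\int_{\mathcal K}|Y(\mathbf z+\mathbf v)|\,\varrho(\mathbf z+\mathbf v)\,d\mathbf z\ge\frac{\|\varphi\|_h-\mathbb E|Y|}e .$$
It follows that $\mathbb EY+\mathrm{sd}(Y)\ge\mathbb E|Y|\ge100p$.

If $\mathbb EY\ge4p$, then $\mathbb P\{Y\ge4p\}\ge1/e$. Otherwise $\mathrm{sd}(Y)\ge96p$, and the density bound gives $\mathbb P\{Y\ge4p\}\ge1/e-1/24$. By Chebyshev's inequality, $\mathbb P\{sh>2p\}\le1/p\le1/16$. So $\varphi/h=Y/(sh)\ge2>e^{\epsilon/2}$ with probability at least $1/e-1/24-1/16>0.207$. ∎

### Proof of Theorem 1

*Validity of the models.* By induction along the tree, an unflagged message from a subtree of $j$ agents is within $j\zeta/N$ of the sum of their cuts. In particular, everything that is rounded lies in the codebook's ball. Hence $\|\widehat\varphi_t-\varphi_t\|_{h_t}\le\zeta$ for an affine function $\varphi_t$ of one of two kinds:

- If the root's message is unflagged, $\varphi_t=\sum_n\varphi_{n,t}$ is tangent to $H_t$ at $\mathbf x_t$.
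- If it is flagged, $\varphi_t$ is a local cut multiplied by a number in $(0,1)$. It satisfies condition (b) of Lemma 3, because local losses are nonnegative.

Each local objective lies between $0$ and $H_t$, so $\varphi_t\le H_t$ in both cases.

Suppose $h_s^+\le H_s$ for all $s<t$. Then (2) gives $h_t\le H_t$. Moreover, $\widehat\varphi_t\le\varphi_t+\zeta h_t\le(1+\zeta)H_t$. By induction,
$$1\le h_t\le h_t^+\le H_t\le\Lambda S_t .$$

*The potential.* Let
$$\Psi(h)=-\frac1p\ln\Big(\frac1{\mathrm{vol}\,\mathcal W}\int_{\mathcal W}h^{-p}\Big).$$
It is monotone, $\Psi(1)=0$, and $\Psi(ah)=\ln a+\Psi(h)$. It is concave because the arithmetic–geometric mean inequality and Hölder's inequality give
$$\int(\theta h+(1-\theta)h')^{-p}\le\int h^{-p\theta}h'^{-p(1-\theta)}\le\Big(\int h^{-p}\Big)^\theta\Big(\int h'^{-p}\Big)^{1-\theta}.$$
So Lemma 2 applies with $h_0=1$.

*Counting outages.* At an outage, $H_t(\mathbf x_t)>e^\epsilon H_t^*\ge e^\epsilon h_t^*$. Thus $\varphi_t$ satisfies (a) or (b) of Lemma 3. On a set of $\pi$-measure at least $0.207$,
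$$\frac{h_t^+}{h_t}\ge\frac{e^{\epsilon/2}-\zeta}{1+\zeta}\ge e^{\epsilon/2}\,\frac{1-\zeta}{1+\zeta}\ge e^{\epsilon/4}.$$
Since $p\epsilon/4\ge4$,
$$\frac{\int(h_t^+)^{-p}}{\int h_t^{-p}}\le1-0.207(1-e^{-4})\le e^{-1/5}.$$
Each outage therefore contributes at least $1/(5p)=\epsilon/(80d)$ to the sum in Lemma 2. All other terms are nonnegative, which proves the count. The remaining claims follow from $\mathcal B_T/T\to\Gamma$ and $\mathrm{MG}\le\min\{1,\epsilon+\mathrm{OUT}(\epsilon)\}$. ∎

### Conventions for the lower bounds

Choose two agents at distance $D$, called the *source* and the *observer*. Unless stated otherwise, the source receives $NF_t$ and all other agents receive zero. Given the algorithm's randomness, the observer's time-$t$ output is a function of $F_1,\dots,F_{t-\delta}$.

We draw the stream at random, independently of the algorithm. A lower bound on the expected time average of a bounded quantity then yields a deterministic stream with the same bound. For limits superior, this follows from the reverse Fatou lemma.

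### Proof of Theorem 2

The upper bounds in (i) follow from Theorem 1, Lemma 1(i) and $\tau\le4\delta$. They are trivial when $\lambda=\infty$. In (ii), Theorem 1 gives
$$\mathrm{MG}_T\le\epsilon+\frac{80d\tau\ln(240T^4)}{\epsilon T},$$
and we optimize over $\epsilon$.

For the lower bounds, we first construct a finite sequence of hard losses, called a *burst*.

*Step 1: construction.* Fix $0<\epsilon\le1/40$, integers $J,T_0\ge1$, and $A\ge S_{T_0}$. Number the times of the burst by $t=1,\dots,T_0$. An *epoch* consists of $\delta$ steps, a *slot* of $J$ epochs, and a *phase* of $d-1$ slots. A phase thus has $P=(d-1)J\delta$ steps. Define
$$q=(1-20\epsilon)^{1/P},\qquad r_k=q^{kP},\qquad \Delta_k=r_{k-1}-r_k .$$
At any time $t$ in phase $k\ge1$,
$$r_k\le q^t\le r_{k-1},\qquad \Delta_k\ge20\epsilon q^t. \tag{6}$$

Write $\mathbf w=(z,y_1,\dots,y_{d-1})$. Maintain pairs $(\xi_j,v_j)$, initially $(0,1)$. In slot $j$ of phase $k$, draw a uniform epoch $U\in\{1,\dots,J\}$ and a uniform sign $\omega$, independently of everything else. At the first step of epoch $U$, update
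$$(\xi_j,v_j)\leftarrow(\xi_j+\omega\Delta_k,\ r_k).$$
Using the pairs current at time $t$, in phase $k$, set
$$V_t(\mathbf w)=\max\Big\{0,\ z-r_k,\ \max_j\big(|y_j-\xi_j|+z-v_j\big)\Big\},$$
$$F_t(\mathbf w)=1+Aq^{-2t}\Big[(q^t-z)_++\frac A\epsilon V_t(\mathbf w)\Big].$$
These functions are convex.

An update moves $\xi_j$ by $\Delta_k$ and lowers $v_j$ by $\Delta_k$, so $V_t$ is nondecreasing in $t$. Since $\sum_k\Delta_k\le1$, the point $\mathbf u_t=(r_k,\xi_1,\dots,\xi_{d-1})$ lies in the cube. It satisfies $V_t(\mathbf u_t)=0$, and hence $V_i(\mathbf u_t)=0$ for all $i\le t$.

On the cube, $V_t\le3$ and $(q^t-z)_+\le2$. Using $-\ln(1-20\epsilon)\le30\epsilon$, we obtain
$$1\le F_t\le\frac{6A^2}\epsilon e^{\rho t},\qquad \rho=\frac{60\epsilon}P\le\frac{120\epsilon}{dJ\delta}. \tag{7}$$

*Step 2: the objective during a burst.* Let $Q_t=\sum_{i=1}^tg_{t-i}(F_i-1)$. To allow for losses that precede the burst, suppose the objective has the form
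$$H_t=s_t+R_t+Q_t,\qquad 1\le s_t\le A,\quad 0\le R_t\le5\epsilon, \tag{8}$$
where $s_t$ is constant in $\mathbf w$. We verify this in Steps 5 and 6. Put
$$\alpha_t=Aq^{-2t}\sum_{j<t}g_jq^{2j},\qquad b_t=q^t\alpha_t .$$
Then $\alpha_t\le A^2q^{-2t}$ and $b_t\ge A\ge1$.

For every $l\ge1$, we have $\sum_{j<l}q^j\le2\sum_{j<l}q^{2j}$. Because the kernel is nonincreasing, summation by parts preserves this inequality when the terms are weighted by $g_j$. Hence
$$Q_t(\mathbf u_t)\le Aq^{-t}\sum_{j<t}g_jq^j\le2b_t,\qquad H_t^*\le H_t(\mathbf u_t)\le4b_t. \tag{9}$$

For any $\mathbf w$, use $(q^i-z)_+\ge(q^i-r_k)+(r_k-z)$, and keep only the newest of the terms $V_i$. This gives
$$H_t(\mathbf w)-H_t(\mathbf u_t)\ge\alpha_t\Big[r_k-z+\frac{V_t(\mathbf w)}\epsilon\Big]-5\epsilon b_t. \tag{10}$$

*Step 3: two kinds of output.* First suppose $z\le r_k-\Delta_k/2$. By (6), the right side of (10) is at least $5\epsilon b_t$. By (9),
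$$H_t(\mathbf w)/H_t^*\ge1+5\epsilon/4>e^\epsilon .$$

Now suppose $z>r_k-\Delta_k/2$. Suppose also that the update of the current slot $j$ occurs in the current epoch, with $\omega(y_j-\xi_j^{\rm old})\le0$. Then $|y_j-\xi_j|\ge\Delta_k$, so $V_t(\mathbf w)\ge\Delta_k/2\ge10\epsilon q^t$. Since also $V_t(\mathbf w)\ge z-r_k$, the right side of (10) is at least
$$\alpha_t(1/\epsilon-1)V_t(\mathbf w)-5\epsilon b_t\ge(10-15\epsilon)b_t\ge9b_t .$$
In this case $H_t(\mathbf w)/H_t^*\ge13/4>e$.

*Step 4: the observer's uncertainty.* Let $t$ lie in epoch $l$ of a slot. Condition on the algorithm's randomness, on all draws before this slot, and on $U\ge l$. Time $t-\delta$ precedes epoch $l$, so the observer's output is now fixed.

If the output is of the first kind, its gap exceeds $\epsilon$. Otherwise, with conditional probability at least $1/(2J)$, we have $U=l$ and the sign is the one required in Step 3. The gap then exceeds one.

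The probability $\mathbb P\{U\ge l\}=1-(l-1)/J$ averages to at least $1/2$ over every initial segment of a slot. We obtain two conclusions:

- For $J=1$, every time in the burst is an outage with probability at least $1/2$.
- For $J=\lceil1/\epsilon\rceil$, the average of $\mathbb E\min\{1,\mathrm{RG}(t)\}$ over the burst is at least $\epsilon/8$.

*Step 5: repeated bursts.* For (i), take $A=G_0$ and $\lambda'=\min\{\lambda,1\}$. Alternate independent bursts with $T_1=\lceil2\rho T_0/\lambda'\rceil$ steps on which $F_t\equiv1$.

The constant parts of all losses contribute $s_t\le G_0$. By (7), the remaining parts of earlier bursts contribute at most
$$6A^2\epsilon^{-1}e^{\rho T_0}G_{T_1}.$$
By (3), this tends to zero as $T_0\to\infty$. Fix $T_0$ so that it is below $5\epsilon$. Then (8) holds, and Assumption 1 holds with a constant $\Lambda$ that does not depend on the algorithm.

Bursts occupy a fraction at least $1/(2+2\rho/\lambda')$ of the time. With $J=1$, the outage frequency is therefore at least
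$$\frac1{4\big(1+120\epsilon/(d\delta\lambda')\big)}\ge\frac1{484}\min\Big\{1,\frac{d\delta\lambda}\epsilon\Big\}.$$
For the mean gap, take $\epsilon=\frac1{40}\min\{1,\sqrt{d\delta\lambda'}\}$ and $J=\lceil1/\epsilon\rceil$. Then $\rho\le0.075\lambda'$, and the mean gap is at least $\epsilon/17.2$. This proves (i).

*Step 6: uniform weights.* Use a single burst with $T_0=A=T$, so that (8) holds with $s_t=t$ and $R_t=0$. Take
$$\epsilon=\tfrac1{40}\min\{1,\sqrt{d\delta\ln T/T}\},\qquad J=\lceil1/\epsilon\rceil .$$
Then $\rho T\le0.075\ln T$ and $1/\epsilon\le40\sqrt T$. So (7) gives $F_t\le240T^3$, and Step 4 gives $\mathrm{MG}_T\ge\epsilon/8$. ∎

### Proof of Corollary 1

Replace each loss $\ell$ by $2+2(\ell-\ell(\mathbf 0))/(LC^2)$. This does not change any minimizer. Since $\ell(\mathbf 0)-\min\ell\le LC^2/2$, the new losses are at least one. They equal two at the origin and are uniformly bounded on bounded sets. Strong convexity gives
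$$\|\mathbf x-\overline{\mathbf w}_t^*\|^2\le\kappa C^2\big(\overline F_t(\mathbf x)-\overline F_t(\overline{\mathbf w}_t^*)\big).$$
Taking $\mathbf x=\mathbf 0$ shows that $\overline{\mathbf w}_t^*$ lies in the ball of radius $C\sqrt\kappa$. Use this ball as $\mathcal W$.

If $\mathrm{RG}(t)\le1$, the right side at $\mathbf x_t$ is at most $2\kappa C^2(e^{\mathrm{RG}(t)}-1)\le4\kappa C^2\,\mathrm{RG}(t)$. The left side is always at most $4\kappa C^2$. Hence $\mathrm{TE}(t)^2\le4N\kappa C^2\min\{1,\mathrm{RG}(t)\}$, and Theorem 1 applies. ∎

### Proof of Theorem 3

*Upper bounds.* For $\mathbf B\succ0$, let $\mathbf B^\circ$ be its leading $d\times d$ block. The functional $\Psi(\mathbf B)=d^{-1}\ln\det\mathbf B^\circ$ is a potential with $\Psi(\mathbf I)=0$. By the Schur complement formula, the minimum of the quadratic is $\mathbf B^*=\det\mathbf B/\det\mathbf B^\circ$.

Suppose $\mathbf B\preceq\mathbf B'$ and $\mathbf x$ minimizes $\mathbf B$. All eigenvalues of $\mathbf B^{-1}\mathbf B'$ are at least one, so the largest is at most their product. Thus $\mathbf B'(\mathbf x)/\mathbf B(\mathbf x)\le\det\mathbf B'/\det\mathbf B$. Substituting the formula for both minima gives
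$$\ln\frac{\mathbf B'(\mathbf x)}{(\mathbf B')^*}\le d\,[\Psi(\mathbf B')-\Psi(\mathbf B)]. \tag{11}$$

In Algorithm 2, suppose $\mathbf B_s^+\preceq\mathbf H_s$ for $s<t$. Then (2) gives $\mathbf B_t\preceq\mathbf H_t$. The Cauchy–Schwarz inequality for the form $\mathbf H_t-\mathbf B_t$ gives $\mathbf B_t\preceq\mathbf B_t^+\preceq\mathbf H_t$, which closes the induction. Also $\mathbf B_t^+(\mathbf x_t)=H_t(\mathbf x_t)$. Therefore (11) implies
$$\mathrm{RG}(t)\le d\,[\Psi(\mathbf B_t^+)-\Psi(\mathbf B_t)].$$
Lemma 2 with $h_0=\mathbf I$ proves the first claim. With the rule of Lemma 1(i), the long-run average is at most $d\tau\lambda\le4d\delta\lambda$.

With unlimited messages, every agent can instead minimize $\mathbf B_t=\mathbf I+e^{-\delta\lambda}\mathbf H_{t-\delta}$, where $\mathbf H_s=\mathbf 0$ for $s\le0$. Apply (11) and Lemma 2 with $\mathbf B_t^+=\mathbf H_t$ and lag $\delta$. The long-run average is at most $d\delta\lambda$.

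*Lower bound.* Fix integers $K\ge2$ and $T_1\ge1$, and put $M=1/G_{T_1}$. Repeat a cycle made of $d$ blocks of $\delta$ steps, followed by $T_1$ further steps. In each cycle, draw $\xi_1,\dots,\xi_d$ independently and uniformly from $\{1/K,2/K,\dots,1\}$. At the first step of block $j$, let
$$F_t(\mathbf w)=1+\|\mathbf w\|^2+M(w_j-\xi_j)^2 .$$
At all other steps, omit the last term. Assumption 2 holds with $\Lambda=1+2M$.

During any block, evaluate the objective at the current cycle's vector $\boldsymbol\xi$. This gives
$$H_t^*\le G_0(1+d)+MG_{T_1}=G_0(1+d)+1 .$$
Throughout block $j$, the observer's output is independent of $\xi_j$. With probability at least $1-1/K$, its $j$-th coordinate is at distance at least $1/(2K)$ from $\xi_j$. Its objective value is then at least $g_\delta M/(4K^2)$. On this event $\mathrm{RG}(t)\ge\ln M-C_K$, where $C_K$ does not depend on $T_1$.

Apply the averaging convention to the indicator of this event. For large $T_1$, some deterministic stream has long-run average gap at least
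$$\Big(1-\frac1K\Big)\frac{d\delta\,(\ln M-C_K)}{d\delta+T_1}.$$
By (3), $(\ln M)/T_1\to\lambda$. Letting $T_1\to\infty$ and then $K\to\infty$ gives $d\delta\lambda$. ∎

### Proof of Theorem 4

We work on $[-2m,2m]$. Rescaling to $[-1,1]$ changes neither the condition number nor $\Lambda$.

Let $\iota_t=t\bmod 2m$, and let the $\xi_t$ be independent and uniform on $\{0,1\}$. Define
$$F_t(w)=1+\frac{w^2}{m^2}+\frac{20S_m}{\gamma^{m-1}}(w-\iota_t)_+^2+260S_m(\iota_t-m+1+\xi_t-w)_+^2 .$$
Every agent receives the first two terms. The source also receives $N$ times the last two.

Each local loss is $(2/m^2)$-strongly convex and $\mathcal O(Nm\gamma^{-m})$-smooth. Its derivative is nonpositive at $0$ and nonnegative at $m+1$, so its minimizer lies in $[0,m+1]$. Since $S_m\le m$, we have $1\le F_t\le\mathcal O(m^3\gamma^{-m})$ on the interval.

Consider $t\ge2m$ with $m-1\le\iota_t\le2m-2$. Such times have density $1/2$. Put $b=\iota_t-m+1\in[0,m-1]$. The samples in the window have $\iota_i=b,\dots,b+m-1$. On $[b,b+1]$, only the oldest sample's third term and the newest sample's fourth term can be nonzero. Hence
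$$\overline F_t(w)\ge1+\frac{w^2}{m^2}+20(w-b)_+^2+260(b+\xi_t-w)_+^2,$$
with equality on $[b,b+1]$. There are two cases:

- If $\xi_t=0$, then $\overline F_t(b)\le2$, while $\overline F_t(w)\ge6$ for every $w\ge b+1/2$.
- If $\xi_t=1$, then $\overline F_t(b+1)\le22$, while $\overline F_t(w)\ge66$ for every $w\le b+1/2$.

Since $\delta\ge1$, the observer's output is independent of $\xi_t$. So $\mathrm{RG}(t)\ge\ln3>1$ with probability at least $1/2$ at each such time, and some deterministic stream has $\mathrm{OUT}(1)\ge1/4$. ∎
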